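\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{\bf Uniform Hessian Sketching for $\ell_p$-Regression:\\
The Exponent Is the Numerator of $p/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
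\maketitle

\begin{abstract}
Row sampling is used in two ways in large-scale optimization. Newton-type methods draw a new sample for each Hessian, while sketch-and-solve methods draw one sample that preserves every objective value. We determine the cost of having both for $\ell_p$-regression in $d$ variables with $p>2$, that is, of a single reweighted sample that spectrally approximates the Hessian at every point. If $p/2=k/\ell$ in lowest terms, the optimal number of rows is $d^{k\pm o(1)}$. If $p$ is irrational, no polynomial number of rows suffices. Thus the exponents for $p=3,4,5$ are $3,2,5$, whereas objective values need only about $d^{p/2}$ rows. The upper bound allows summands of both signs, and hence non-PSD Hessians. The lower bound holds for convex instances with $0/1$ data and for any polynomial approximation factor. It also bounds the number of bits in any data structure that answers vector-Hessian-vector queries.
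\end{abstract}

\section{Introduction}

When a data matrix $\bA\in\R^{n\times d}$ has far more rows than columns, most of its rows can often be discarded. For least squares, $\tilde O(d/\epsilon^2)$ reweighted rows approximate $\bA^\top\bA$ within a factor $1\pm\epsilon$. Since the Hessian of least squares is constant, one sample of this size serves for the objective and for its curvature everywhere.

For other losses these two uses of sampling are treated separately. Both appear in the work of Feng, Roosta and Woodruff \cite{FRW21}, who sketch a possibly non-PSD Hessian at a given iterate, and who also study $\ell_p$-regression in the sketch-and-solve paradigm. In this paper we ask how far their Hessian guarantee can be strengthened: can one sample be valid at all iterates, and how large must it be?

\paragraph{Sub-sampled Hessians.}
The Hessian of a finite sum $F(\bx)=\sum_{i=1}^n f_i(\ba_i^\top\bx)$ is $\bA^\top\bD(\bx)\bA$, where $\bD(\bx)$ is diagonal with entries $f_i''(\ba_i^\top\bx)$. Sub-sampled Newton methods \cite{RM19,XYRRM16} replace it by $\bA^\top\bW\bD(\bx)\bA$ for a sparse diagonal matrix $\bW$. By \cite[Theorem 1]{FRW21}, sampling $O(d\log d/\epsilon^2)$ rows according to the leverage scores of $\bD(\bx)^{1/2}\bA$ gives, with high probability,
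\begin{equation}\label{eq:sketch}
-\epsilon\,\bA^\top|\bD(\bx)|\bA\;\preceq\;
\bA^\top\bW\bD(\bx)\bA-\bA^\top\bD(\bx)\bA
\;\preceq\;\epsilon\,\bA^\top|\bD(\bx)|\bA ,
\end{equation}
even when the $f_i$ are not convex. These scores depend on $\bx$, so each new iterate requires another look at the full data.

For some losses this is plainly unavoidable. Take $d=1$, $\ba_i=1$, and the robust loss $f_i(t)=(t-b_i)^2/(1+(t-b_i)^2)$ of \cite{FRW21}. If the $b_i$ are far apart, row $i$ carries almost all the curvature at the point $b_i$, and no row can be dropped. This obstruction disappears for the power losses
\begin{equation}\label{eq:obj}
F(\bx)=\sum_{i=1}^n c_i\,|\ba_i^\top\bx-b_i|^p,\qquad p>2,\quad b_i,c_i\in\R,
\end{equation}
which are our subject. Here $\bD(\bx)_{ii}=p(p-1)c_i|\ba_i^\top\bx-b_i|^{p-2}$. The case $c_i=1$ is $\ell_p$-regression, and mixed signs give non-PSD Hessians.

\paragraph{Sketching Once for $\ell_p$-Regression.}
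Lewis weight sampling preserves $\|\bA\bx\|_p$ for all $\bx$ using $\tilde O(d^{p/2}/\epsilon^2)$ rows \cite{BLM89,CP15,WY23}, and the exponent $p/2$ is optimal; see \cite{LWW21}. Jambulapati, Lee, Liu and Sidford \cite{JLLS24} sparsify the values of many other generalized linear models. High-accuracy solvers, however, work with the Bregman divergence of the objective at the current iterate \cite{AKPS19,JLLS24}, which a sample that preserves values need not preserve.

When $c_i=1$ and $b_i=0$, we have $\bx^\top\nabla^2F(\bx)\bx=p(p-1)\|\bA\bx\|_p^p$. Hence a sample satisfying \eqref{eq:sketch} for all $\bx$ is an $\ell_p$-subspace embedding, and needs $\Omega(d^{p/2})$ rows in the worst case. We are not aware of a stronger lower bound in earlier work. Li, Wang and Woodruff \cite{LWW21} separated even integers from other values of $p$ in the dependence on $\epsilon$. The effect found here is in the dependence on $d$, at constant $\epsilon$.

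\paragraph{Vector-Hessian-vector queries.}
One may ask for less than a matrix approximation. Sketches that answer a single quadratic or bilinear query are given in \cite{ACKQWZ16} for PSD matrices and in \cite[Section 4]{FRW21} for non-PSD matrices. In both, the matrix is fixed when the sketch is built. We consider queries $\bv^\top\nabla^2F(\bx)\bv$ in which the point $\bx$ also arrives afterwards. The case $\bv=\bx$ is the subspace sketch problem, whose complexity at constant accuracy is $\tilde\Theta(d^{p/2})$ bits \cite{LWW21}.

\paragraph{Contributions.}
Let $k(p)$ be the numerator of $p/2$ in lowest terms, with $k(p)=\infty$ for irrational $p$. We show that the number of rows needed to satisfy \eqref{eq:sketch} for all $\bx$ has exponent exactly $k(p)$ in $d$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This equals $p/2$ only for even $p$, and it is unbounded on every interval of values of $p$. The table lists some exponents.

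\begin{center}
\begin{tabular}{lccccccc}
\toprule
$p$ & $2.1$ & $2.5$ & $3$ & $\pi$ & $4$ & $5$ & $6$\\
\midrule
Hessian at one point \cite{FRW21} & $1$ & $1$ & $1$ & $1$ & $1$ & $1$ & $1$\\
Value at all points \cite{BLM89,LWW21} & $1.05$ & $1.25$ & $1.5$ & $\pi/2$ & $2$ & $2.5$ & $3$\\
Hessian at all points (this paper) & $21$ & $5$ & $3$ & $\infty$ & $2$ & $5$ & $3$\\
\bottomrule
\end{tabular}
\end{center}

The same lower bound holds, in bits, for arbitrary data structures (Theorem~\ref{thm:query}). The upper bound is a short application of tensor lifting, which has been used for $\ell_p$ embeddings in \cite{Sch11,MMMWZ22}. Our main contribution is the example showing that this lifting cannot be improved.

The example comes from two low-degree polynomials $P,Q$ on the Boolean cube for which $|P|^{p-2}Q^2$ is concentrated at one point (Theorem~\ref{thm:poly}). It is inspired by the constructions of Frankl and Wilson \cite{FW81} and Alon \cite{Alo98}, where two polynomials evade a degree bound because they are over different fields and cannot be multiplied. Here both are real, and the fractional power plays the role of the second field. We credit the other tools where they are used.

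\paragraph{Notation.}
Bold letters denote vectors and matrices, $\ba_i^\top$ is the $i$-th row of $\bA$, $|\bD|$ is the entry-wise absolute value, and $\preceq$ is the L\"owner order. The exponent $p$ is fixed, and $\tilde O$ hides polylogarithmic factors. For a tuple $\sigma$, let $|\sigma|$ be its number of non-zero entries and $\delta_\sigma$ the indicator function of $\{\sigma\}$. The degree of a function on $\{0,1\}^t$ is that of its multilinear expansion, and the function is \emph{Boolean} if its values lie in $\{0,1\}$. Degrees are subadditive under products. Substituting Boolean functions of degree at most $r$ into a function of degree $D$ gives degree at most $rD$.

\begin{definition}[Uniform Hessian sketch]
A real diagonal matrix $\bW$ is an \emph{$\epsilon$-uniform Hessian sketch} of $F$ if \eqref{eq:sketch} holds for every $\bx\in\R^d$. Its \emph{size} is its number of non-zero entries. Let $s_p(d,\epsilon)$ be the supremum, over all $n$ and all instances \eqref{eq:obj} in $d$ variables, of the smallest size of such a sketch.
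\end{definition}

\begin{definition}[Balanced functions and sets]
A function $\psi:\{0,\dots,L\}^K\to\R$ is \emph{$k$-balanced} if $\sum_\sigma\psi(\sigma)G(\sigma)=0$ for every function $G$ that depends on fewer than $k$ coordinates. A set $\Omega\subseteq\{0,\dots,L\}^K$ is \emph{$k$-balanced} if the function equal to $(-1)^{|\sigma|}$ on $\Omega$ and to zero elsewhere is $k$-balanced.
\end{definition}

\section{Sketching Hessians at All Iterates}\label{sec:main}

We state the two bounds first. They are proved in Appendix~\ref{app:main}, the second as a direct consequence of the construction in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:upper}
Let $p>2$ be rational and $0<\epsilon<1$. Then $s_p(d,\epsilon)=\tilde O(d^{k(p)}/\epsilon^2)$, and the weights can be taken non-negative.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $p>2$, an integer $k$ with $2\le k\le k(p)$, and $\alpha,\gamma>0$. For all large $d$ there is a matrix $\bA\in\{0,1\}^{n\times d}$ with $n\ge d^{k-\gamma}$ such that the following holds for $F(\bx)=\|\bA\bx\|_p^p$. Every real diagonal matrix $\bW$ with
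\[
d^{-\alpha}\,\nabla^2F(\bx)\;\preceq\;\bA^\top\bW\bD(\bx)\bA\;\preceq\;d^{\alpha}\,\nabla^2F(\bx)
\qquad\text{for all }\bx\in\R^d
\]
has $n$ non-zero entries. Consequently, for fixed $0<\epsilon<1$,
\[
s_p(d,\epsilon)=d^{k(p)\pm o(1)}\ \text{ if $p$ is rational},\qquad
s_p(d,\epsilon)\ge d^{\omega(1)}\ \text{ if $p$ is irrational}.
\]
\end{theorem}

\begin{remark}
The Bregman divergence of $F$ is
\[
F(\bx+\bv)-F(\bx)-\langle\nabla F(\bx),\bv\rangle
=\int_0^1(1-\tau)\,\bv^\top\nabla^2F(\bx+\tau\bv)\bv\,d\tau .
\]
So when all $c_i\ge0$, a uniform Hessian sketch preserves every such divergence within $1\pm\epsilon$. The converse follows by letting $\bv\to\zero$. The two theorems therefore also give the size of a single sample that preserves all the divergences on which iterative refinement is based.
\end{remark}

\section{Hard Instances for \texorpdfstring{$\ell_p$}{lp}-Regression}\label{sec:hard}

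We construct a matrix in which each row carries nearly all of the curvature at some point, in some direction.

\begin{theorem}\label{thm:matrix}
Fix $p>2$, an integer $k$ with $2\le k\le k(p)$, and $\gamma>0$. For all large $d$ there are $\bA\in\{0,1\}^{n\times d}$ with $n\ge d^{k-\gamma}$ and vectors $\bx_i,\bv_i\in\R^d$ such that, for every $i\in[n]$,
\[
\ba_i^\top\bx_i=\ba_i^\top\bv_i=1,\qquad
\sum_{j\ne i}|\ba_j^\top\bx_i|^{p-2}(\ba_j^\top\bv_i)^2\le 2^{-\Omega(\log^2 d)} .
\]
The entries of $\bx_i$ and $\bv_i$ are dyadic rationals with $\polylog(d)$ bits.
\end{theorem}

Throughout this section $p$ and $k$ are as in Theorem~\ref{thm:matrix}, and
\[
\theta=p/2-1>0,\qquad K=5k+3 .
\]
If $\theta=i/j$ for positive integers $i,j$, then $p/2=(i+j)/j$, so $k(p)$ divides $i+j$. Hence
\begin{equation}\label{eq:nonres}
\theta j\ne i\qquad\text{for all positive integers $i,j$ with } i+j<k .
\end{equation}
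This is the only arithmetic property of $p$ that we use. We derive Theorem~\ref{thm:matrix} from the following statement.

\begin{theorem}\label{thm:poly}
For every $0<\eta<1/2$ there are positive integers $M,h$ with the following property. For all large integers $D$ and $t=(KMD)^h$, there are $P,Q:\{0,1\}^t\to\R$ of degree at most $(1/k+2\eta)t$ such that
\[
P(\zero)=Q(\zero)=1,\qquad |P(\bz)|^\theta\,|Q(\bz)|\le 2^{-t^2}\quad\text{for all }\bz\ne\zero .
\]
The values of $P$ and $Q$ are dyadic rationals with $\poly(t)$ bits.
\end{theorem}

The proof has three steps. In Section~\ref{sec:balanced} we obtain the required concentration for two additive functions, but only on a $k$-balanced set. In Section~\ref{sec:gadget} we move this set into a cube $\{0,1\}^N$. The two functions then have degree at most $D$, and the indicator of the set has degree at most about $N-kD$. So spending $D$ on each of $P$ and $Q$ reduces the degree of what remains to be tested by about $kD$. That remaining test is again Boolean, and in Section~\ref{sec:recursion} we repeat the exchange until almost nothing is left.

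\subsection{A Balanced Set with One Heavy Point}\label{sec:balanced}

\begin{lemma}\label{lem:balanced}
There is an integer $C=C(\theta,k)$ with the following property. For every integer $S\ge2$ there are $L\le S^C$, a $k$-balanced set $\Omega\subseteq\{0,\dots,L\}^K$ containing $\zero$, and functions
\[
\xi(\sigma)=\sum_{\nu=1}^K\xi_\nu(\sigma_\nu),\qquad
\zeta(\sigma)=\sum_{\nu=1}^K\zeta_\nu(\sigma_\nu)
\]
such that $\xi(\zero)=\zeta(\zero)=1$ and $|\xi(\sigma)|^\theta|\zeta(\sigma)|\le2^{-S}$ for all $\sigma\in\Omega\setminus\{\zero\}$. Every value of $\xi_\nu$ and $\zeta_\nu$ is either $0$ or $\pm2^e$ for an integer $e$ with $|e|\le CS$.
\end{lemma}

The idea is that the other points of $\Omega$ must cancel the contribution of $\zero$ to each moment $\xi^i\zeta^j$ with $i+j<k$. By \eqref{eq:nonres}, one can travel along a level curve of this moment until $|\xi|^\theta|\zeta|$ is tiny. We travel by repeated doubling, as in the usual constructions of ill-conditioned $0/1$ systems (see, e.g., \cite{AV97}). We keep track of the errors with products of differences, as in the theory of integral designs \cite{GJ73}.

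\begin{proof}
We work with integer polynomials in formal variables, which are created as needed. Each variable has a \emph{kind} in $\{1,2\}$, a \emph{color} in $[3k+3]$, and a \emph{weight} $\pm2^e$, where the integer $e$ is its \emph{exponent}. For a monomial $\mu$ in distinct variables, let $\xi(\mu)$ be the sum of the weights of its variables of kind~1, and $\zeta(\mu)$ the same sum for kind~2. Call $\mu$ \emph{light} if $|\xi(\mu)|^\theta|\zeta(\mu)|\le2^{-S}$.

An \emph{edge} is a polynomial $\bar u=u-1$, where $u$ is a variable. It has the kind and exponent of $u$. A \emph{null factor} is a polynomial $\mu-1$, where $\mu$ is a product of two or three variables and $\xi(\mu)=\zeta(\mu)=0$. A \emph{term} is, up to sign, a product of edges and null factors in which no color occurs twice.

Suppose a term has $i$ edges of kind~1, $j$ edges of kind~2, and $r$ null factors. Its \emph{order} is $i+j+r$ and its \emph{level} is $i+j+2r$. It is \emph{final} if its order is at least $k$ or all its monomials are light. If $i=0$, then $\xi$ vanishes on all its monomials, and if $j=0$, then $\zeta$ does. A term that is not final therefore has $i,j\ge1$, $i+j<k$, and level less than $2k$.

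\paragraph{Step 1: Moving a factor of two between edges.}
Let $u,u',y,y'$ be variables of the same kind, with weights $2\omega,\omega,-\omega,-\omega$. Expanding in $\bar u,\bar u',\bar y,\bar y'$ verifies that
\begin{equation}\label{eq:double}
\begin{split}
\bar u-2\bar u'={}&(uyy'-1)-(u'y-1)-(u'y'-1)\\
&+\bar u'\bar y+\bar u'\bar y'-\bar u\bar y-\bar u\bar y'-\bar y\bar y'-\bar u\bar y\bar y' .
\end{split}
\end{equation}
Up to sign, each of the nine summands is a null factor or a product of two or three edges.

Now let $T=T'\,\bar u\,\bar v'$ be a term of order less than $k$, with two of its edges singled out. Create a variable $u'$ of the same kind as $u$ and half its weight, and a variable $v$ of the same kind as $v'$ and twice its weight. Also create the four auxiliary variables needed to apply \eqref{eq:double} to the pairs $(u,u')$ and $(v,v')$. Since $T$ has at most $3(k-1)$ variables, the six new ones can be given distinct colors that do not occur in $T$. We have
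\[
T=T'\,\bar u'\,\bar v+T'(\bar u-2\bar u')\,\bar v'-T'\,\bar u'(\bar v-2\bar v') .
\]
By \eqref{eq:double}, this writes $T$ as the \emph{main term} $T'\bar u'\bar v$ plus $18$ \emph{side terms}. We call this a \emph{move}. The main term has the same $i,j,r$ as $T$, with one exponent lowered by one and another raised by one. In each side term, an edge has been replaced by a null factor or by two or three edges. So side terms have larger level than $T$, and order at most $k+1$.

\paragraph{Step 2: Making every term final.}
Let $T$ be a term that is not final, with all exponents at most $E$ in absolute value. Let $e_1$ and $e_2$ be the largest exponents among its edges of kinds 1 and 2. Null factors do not contribute to $\xi$ or $\zeta$, so every monomial $\mu$ of $T$ satisfies
\[
|\xi(\mu)|^\theta|\zeta(\mu)|\le k^{1+\theta}\,2^{\theta e_1+e_2}.
\]
A \emph{sweep} consists of $ij$ successive moves on the main term, one for each pair of edges of different kinds, all in the same direction. Depending on the direction, it adds $-j$ to every exponent of an edge of kind~1 and $i$ to every exponent of an edge of kind~2, or it adds $j$ and $-i$. One of the two directions lowers $\theta e_1+e_2$ by $|\theta j-i|$. By \eqref{eq:nonres}, this is at least a positive constant depending only on $\theta$ and $k$.

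After $O(E+S)$ sweeps in that direction, the main term is final. We have created $O(E+S)$ side terms and variables, with exponents of absolute value $O(E+S)$. Apply the same procedure to every side term that is not final. Levels increase from each generation to the next, so there are at most $2k$ generations.

We start the procedure from the term $\bar u_0\bar v_0$, where $u_0,v_0$ have kinds $1,2$, colors $1,2$, and weight $1$. Then all exponents are $O(S)$ in absolute value, and the numbers of terms and variables are $S^{O(1)}$, with constants depending only on $\theta$ and $k$.

Let $\psi$ be the sum of the resulting terms of order at least $k$. All the other resulting terms consist of light monomials. Also $\bar u_0\bar v_0=u_0v_0-u_0-v_0+1$, where $u_0$, $v_0$ and $1$ are light. Hence $\psi-u_0v_0$ is a combination of light monomials. Since $u_0v_0$ is not light, it has coefficient $1$ in $\psi$, and every other monomial of $\psi$ is light. The coefficients of $\psi$ are integers of absolute value $S^{O(1)}$.

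\paragraph{Step 3: From monomials to tuples.}
Identify a monomial whose colors are distinct with the tuple of length $3k+3$ whose $\nu$-th entry is its variable of color $\nu$, or a blank if it has none. In each coordinate, number the possible entries $0,1,2,\dots$ so that $u_0v_0$ becomes the tuple $\zero$. Choose $L=S^{O(1)}$ at least as large as these numbers and as the absolute values of the coefficients of $\psi$. The coefficients now define a function $\psi:\{0,\dots,L\}^{3k+3}\to\mathbb Z$ with $\psi(\zero)=1$. The functions $\xi$ and $\zeta$ have the required additive form, where blanks and unused numbers contribute zero.

The function $\psi$ is $k$-balanced. Indeed, let $G$ depend on fewer than $k$ coordinates. A term of order at least $k$ has a factor none of whose colors is among these coordinates. The two choices in this factor pair up the monomials of the term, with opposite signs and equal values of $G$.

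\paragraph{Step 4: From integer multiplicities to a set.}
For $1\le m\le L$, define a function on $\{0,\dots,L\}^k$ by
\[
\tau_m=\sum_{s=1}^m\Big(\delta_{\zero}-(\delta_0-\delta_s)^{\otimes k}\Big).
\]
The sets $\{0,s\}^k\setminus\{\zero\}$ are disjoint, so $\tau_m(\sigma)=-(-1)^{|\sigma|}$ wherever $\tau_m(\sigma)\neq0$. Moreover, $\sum_\sigma\tau_m(\sigma)G(\sigma)=mG(\zero)$ whenever $G$ depends on fewer than $k$ coordinates.

Append $2k$ coordinates, for a total of $K$, and set $\xi_\nu=\zeta_\nu=0$ on the new ones. Define
\[
\psi'=\delta_{\zero}+\sum_{\sigma\ne\zero:\ \psi(\sigma)\ne0}
\sgn(\psi(\sigma))\;\delta_\sigma\otimes\tau_{|\psi(\sigma)|}\otimes\tau'_\sigma ,
\]
where $\tau'_\sigma=\tau_1$ if $\sgn\psi(\sigma)=(-1)^{|\sigma|}$, and $\tau'_\sigma=\delta_{\zero}$ otherwise. The summands have disjoint supports. By the choice of $\tau'_\sigma$, we have $\psi'(\sigma')=(-1)^{|\sigma'|}$ at every point $\sigma'$ of the support of $\psi'$. If $G$ depends on fewer than $k$ coordinates, then
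\[
\sum_{\sigma'}\psi'(\sigma')G(\sigma')=\sum_\sigma\psi(\sigma)G(\sigma,\zero,\zero)=0 .
\]
So the support $\Omega$ of $\psi'$ is a $k$-balanced set. It contains $\zero$, and each of its other points extends a light monomial.
\end{proof}

\subsection{Encoding in the Boolean Cube}\label{sec:gadget}

We represent each symbol by a set of bit strings. The next lemma is proved in Appendix~\ref{app:encoding}. It combines the low-degree sensitive functions of Nisan and Szegedy \cite{NS94}, unique-neighbor expansion as in \cite{SS96}, and a Nisan--Wigderson design \cite{NW94}.

\begin{lemma}\label{lem:encoding}
For every $0<\eta<1$ there is a positive integer $M$ such that, for all large $D$, there are pairwise disjoint sets $Z_0=\{\zero\},Z_1,\dots,Z_{2^D}\subseteq\{0,1\}^{MD}$ with the following properties for every $s\ge1$.
\begin{enumerate}
\item[(i)] The indicator $g_s$ of $Z_0\cup Z_s$ has degree at most $MD-(1-\eta)D$.
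\item[(ii)] Some Boolean function $\iota_s$ of degree at most $D$ equals $1$ on $Z_s$ and $0$ on every $Z_{s'}$ with $s'\ne s$, including $Z_0$.
\end{enumerate}
\end{lemma}

Substituting these sets for the symbols of Lemma~\ref{lem:balanced} gives our basic gadget. The degree calculation is a form of dual block composition \cite{SZ09,She13}.

\begin{lemma}\label{lem:gadget}
Fix $0<\eta<1$ and let $M$ be as in Lemma~\ref{lem:encoding}. There is an integer $C$ with the following property. Let $D$ be large, let $S\ge2$ be an integer with $S^C\le2^D$, and put $N=KMD$. Then there are $R,X,V:\{0,1\}^N\to\R$ such that:
\begin{enumerate}
\item[(a)] $R$ is Boolean, $\deg R\le N-(1-\eta)kD$, and $\deg X,\deg V\le D$;
\item[(b)] $R(\zero)=X(\zero)=V(\zero)=1$;
\item[(c)] if $R(\bz)=1$ and $\bz\ne\zero$, then $|X(\bz)|^\theta|V(\bz)|\le2^{-S}$;
\item[(d)] all values of $X$ and $V$ are integer multiples of $2^{-CS}$ and have absolute value at most $2^{CS}$.
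\end{enumerate}
\end{lemma}

\begin{proof}
Take $L,\Omega,\xi,\zeta$ from Lemma~\ref{lem:balanced}. We choose $C$ at least as large as the constant there, so $L\le2^D$. Write $\bz=(\bz_1,\dots,\bz_K)$ with $\bz_\nu\in\{0,1\}^{MD}$. Let $R$ be the indicator of the disjoint union
\[
\bigcup_{\sigma\in\Omega}Z_{\sigma_1}\times\dots\times Z_{\sigma_K}.
\]
With the convention $g_0=0$, the indicator of $Z_s$ is $\delta_{\zero}-g_s$ for $s=0$ and $-(\delta_{\zero}-g_s)$ for $s\ge1$. Therefore
\begin{align*}
R(\bz)&=\sum_{\sigma\in\Omega}(-1)^{|\sigma|}\prod_{\nu=1}^K\big(\delta_{\zero}(\bz_\nu)-g_{\sigma_\nu}(\bz_\nu)\big)\\
&=\sum_{J\subseteq[K]}(-1)^{|J|}\Big(\prod_{\nu\notin J}\delta_{\zero}(\bz_\nu)\Big)
\sum_{\sigma\in\Omega}(-1)^{|\sigma|}\prod_{\nu\in J}g_{\sigma_\nu}(\bz_\nu).
\end{align*}
Since $\Omega$ is $k$-balanced, the inner sum is zero when $|J|<k$. By Lemma~\ref{lem:encoding}(i), every remaining summand has degree at most $KMD-k(1-\eta)D$.

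Next define
\[
X(\bz)=\sum_{\nu=1}^K\Big(\xi_\nu(0)+\sum_{s=1}^L\big(\xi_\nu(s)-\xi_\nu(0)\big)\,\iota_s(\bz_\nu)\Big),
\]
and define $V$ in the same way from $\zeta$. Both have degree at most $D$, which completes (a). On $Z_{\sigma_1}\times\dots\times Z_{\sigma_K}$ they equal $\xi(\sigma)$ and $\zeta(\sigma)$. For $\sigma=\zero$ this set is $\{\zero\}$, so (b) and (c) follow from Lemma~\ref{lem:balanced}. Finally, every value of $X$ or $V$ is a signed sum of at most $K(2L+1)$ values of the $\xi_\nu$ or $\zeta_\nu$. This gives (d) if $C$ is large enough.
\end{proof}

\subsection{Recursion and Lifting}\label{sec:recursion}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $M,C$ and $N=KMD$ be as in Lemma~\ref{lem:gadget}, and put $r=N-(1-\eta)kD$. The ratio $r/N$ lies in $(0,1)$ and does not depend on $D$. Fix $h\ge1$ with $(r/N)^h\le\eta$, and let $t=N^h$. For $j=1,\dots,h$, let $R_j,X_j,V_j$ be given by Lemma~\ref{lem:gadget} with $S=S_j=t^{2j+1}$. This is allowed for large $D$, because $S_h^C$ is polynomial in $D$.

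Given $\bz\in\{0,1\}^t$, put $\bz^{(0)}=\bz$. For $j=1,\dots,h$, cut $\bz^{(j-1)}$ into $N^{h-j}$ blocks of length $N$, called the blocks of \emph{layer} $j$. Let $\bz^{(j)}$ be the string obtained by applying $1-R_j$ to each of these blocks. In particular, $\bz^{(h)}$ is a single bit. Define
\[
P(\bz)=\big(1-\bz^{(h)}\big)\prod_{j=1}^h\ \prod_{\by\text{ in layer }j}X_j(\by),\qquad
Q(\bz)=\prod_{j=1}^h\ \prod_{\by\text{ in layer }j}V_j(\by).
\]
There are at most $t$ blocks in total, so the claim on bit length follows from (d). If $\bz=\zero$, then every $\bz^{(j)}$ is zero by (b), and $P(\zero)=Q(\zero)=1$.

\paragraph{Degree.}
Each bit of $\bz^{(j)}$ is a Boolean function of $\bz$ of degree at most $r^j$. Hence $P$ and $Q$ have degree at most
\[
r^h+D\sum_{j=1}^hN^{h-j}r^{j-1}\le\eta t+\frac{Dt}{N-r}
=\Big(\eta+\frac1{(1-\eta)k}\Big)t\le\Big(\frac1k+2\eta\Big)t .
\]

\paragraph{Concentration.}
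Let $\bz\ne\zero$. If $\bz^{(h)}=1$, then $P(\bz)=0$. Otherwise let $j\in[h]$ be the largest index with $\bz^{(j-1)}\ne\zero$, so that $\bz^{(j)}=\zero$. We bound the contribution of each layer to $|P(\bz)|^\theta|Q(\bz)|$.

In the layers above $j$, all blocks are zero and contribute $1$. In layer $j$, every block $\by$ has $R_j(\by)=1$, and at least one block is non-zero. By (b) and (c), this layer contributes at most $2^{-S_j}$. By (d), each block in a lower layer contributes at most $2^{(1+\theta)Ct^{2j-1}}$. So for large $t$,
\[
|P(\bz)|^\theta|Q(\bz)|\le 2^{-t^{2j+1}+(1+\theta)Ct^{2j}}\le2^{-t^2}.\qedhere
\]
\end{proof}

It remains to turn low degree into few columns. We use a standard substitution of the kind found in \cite{NW95}.

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Choose $0<\eta<1/2$ with $(1/k+3\eta)^{-1}>k-\gamma$, and an integer $m$ with $m^\eta\ge2$. Let $M,h$ be as in Theorem~\ref{thm:poly}. Let $t$ be the largest number of the form $(KMD)^h$ with $m^{(1/k+3\eta)t}\le d$, and take the corresponding $P,Q$. Consecutive numbers of this form have ratio tending to $1$. Hence $t=\Theta(\log d)$, and $n=m^t$ is at least $d^{k-\gamma}$ for large $d$.

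Index the rows of $\bA$ by words $y\in[m]^t$. Index the columns by pairs $(I,u)$ with $I\subseteq[t]$, $|I|\le(1/k+2\eta)t$ and $u\in[m]^I$. The entry in row $y$ and column $(I,u)$ is $1$ if $y_I=u$, and $0$ otherwise. There are at most $2^tm^{(1/k+2\eta)t}\le d$ columns, and we add zero columns to reach $d$.

Expand $P(\bz)=\sum_I P_I\prod_{i\in I}(1-z_i)$, where $|I|\le(1/k+2\eta)t$. Let $\bx_y$ have entry $P_I$ in column $(I,y_I)$ for each $I$, and zeros elsewhere. Define $\bv_y$ from $Q$ in the same way. If $\bz$ marks the positions in which $y$ and $y'$ differ, then
\[
\ba_{y'}^\top\bx_y=P(\bz),\qquad \ba_{y'}^\top\bv_y=Q(\bz).
\]
Both equal $1$ when $y'=y$. Since $p-2=2\theta$,
\[
\sum_{y'\ne y}|\ba_{y'}^\top\bx_y|^{p-2}(\ba_{y'}^\top\bv_y)^2\le m^t4^{-t^2}=2^{-\Omega(\log^2d)} .
\]
Each coefficient $P_I$ is a signed sum of at most $2^t$ values of $P$, so it has $\poly(t)=\polylog(d)$ bits. The same holds for $Q$.
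\end{proof}

\section{Sketching Vector-Hessian-Vector Queries}\label{sec:query}

Theorem~\ref{thm:lower} concerns row samples that are correct everywhere. The lower bound survives if we allow an arbitrary summary of $\bA$ and ask for only one correct answer.

\begin{theorem}\label{thm:query}
Fix $p>2$ and $\alpha>0$. Suppose a randomized data structure is built from a $0/1$ matrix $\bA$ with $d$ columns, and let $F(\bx)=\|\bA\bx\|_p^p$. Suppose that for each fixed pair $\bx,\bv$ it returns $\bv^\top\nabla^2F(\bx)\bv$ within a factor $d^\alpha$, with probability at least $2/3$. Then in the worst case it uses at least $d^{k(p)-o(1)}$ bits if $p$ is rational, and $d^{\omega(1)}$ bits if $p$ is irrational.
\end{theorem}

\begin{proof}
In the indexing problem, Alice has $I\subseteq[n]$, Bob has $i\in[n]$, and Bob must decide whether $i\in I$ from one message sent by Alice. Success with probability $2/3$ requires $\Omega(n)$ bits, even with shared randomness \cite{KNR99}.

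Fix an integer $k$ with $2\le k\le k(p)$ and $\gamma>0$, and take the instance of Theorem~\ref{thm:matrix}. Alice sets the rows outside $I$ to zero and sends the data structure for the resulting matrix. Bob queries $(\bx_i,\bv_i)$. The exact answer is at least $p(p-1)$ if $i\in I$, and at most $2^{-\Omega(\log^2d)}$ otherwise. For large $d$, an approximation within a factor $d^\alpha$ distinguishes these cases. So $\Omega(d^{k-\gamma})$ bits are needed, for every such $k$ and $\gamma$.
\end{proof}

\section{Conclusion}

The guarantee \eqref{eq:sketch} costs $\tilde O(d)$ rows at one point, and preserving all values of an $\ell_p$ objective costs about $d^{p/2}$ rows. We have shown that requiring \eqref{eq:sketch} at all points costs $d^{k(p)\pm o(1)}$ rows for rational $p>2$, for convex and non-convex instances alike, and more than any polynomial for irrational $p$. The lower bound also applies to data structures that answer a single query.

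Some questions remain. Our construction is asymptotic, and we do not know whether its $d^{o(1)}$ loss can be made polylogarithmic in general. For irrational $p$ we prove no upper bound, and the growth of $s_p(d,\epsilon)$ may depend on how well $p$ is approximated by rationals. Finally, we do not show that a particular Newton-type method visits the points $\bx_i$, so a smaller sample may suffice along the trajectory of a given algorithm.

\appendix

\section{Proofs Deferred from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use Lewis weight sampling in the following form.

\begin{fact}[\cite{BLM89,Tal90,SZ01}; see also \cite{CP15,WY23}]\label{fact:lewis}
Fix $0<q\le2$. For every $\bM\in\R^{n\times\Delta}$ and $0<\epsilon<1$ there are weights $w_i\ge0$, at most $\epsilon^{-2}\Delta\polylog(2\Delta/\epsilon)$ of them non-zero, such that $\sum_iw_i|(\bM\by)_i|^q=(1\pm\epsilon)\sum_i|(\bM\by)_i|^q$ for all $\by\in\R^\Delta$.
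\end{fact}

\begin{proof}
Write $p/2=k/\ell$ in lowest terms, so that $p-2=2(k-\ell)/\ell$. In $\R^{d+1}$, put $\tilde\ba_i=(\ba_i,-b_i)$, $\tilde\bx=(\bx,1)$ and $\tilde\bv=(\bv,0)$. Then
\[
|c_i|\,|\ba_i^\top\bx-b_i|^{p-2}(\ba_i^\top\bv)^2
=\Big|\big\langle |c_i|^{\ell/2}\,\tilde\ba_i^{\otimes k},\
\tilde\bx^{\otimes(k-\ell)}\otimes\tilde\bv^{\otimes\ell}\big\rangle\Big|^{2/\ell}.
\]
Apply Fact~\ref{fact:lewis} with $q=2/\ell$ and $\Delta=(d+1)^k$ to the rows $|c_i|^{\ell/2}\tilde\ba_i^{\otimes k}$ with $c_i>0$, and separately to those with $c_i<0$. Rows with $c_i=0$ get weight zero. For all $\bx$ and $\bv$, the weights preserve both the positive and the negative part of $\sum_i\bD(\bx)_{ii}(\ba_i^\top\bv)^2$ within $1\pm\epsilon$. The two errors add up to at most $\epsilon\,\bv^\top\bA^\top|\bD(\bx)|\bA\bv$, which is \eqref{eq:sketch}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

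\begin{proof}
Take the instance of Theorem~\ref{thm:matrix}. For $j\ne i$ let $E_{ij}=|\ba_j^\top\bx_i|^{p-2}(\ba_j^\top\bv_i)^2$, so that $\sum_{j\neq i}E_{ij}\le\delta$ with $\delta=2^{-\Omega(\log^2d)}$. Let $\bW=\mathrm{diag}(w_1,\dots,w_n)$ be as in the statement. Evaluating the quadratic forms at the point $\bx_i$ in the direction $\bv_i$ gives
\[
d^{-\alpha}\le w_i+\sum_{j\ne i}E_{ij}w_j\le(1+\delta)d^\alpha .
\]
Applying this to an index that maximizes $|w_i|$ shows that $\max_j|w_j|\le d^\alpha(1+\delta)/(1-\delta)\le3d^\alpha$. Hence $w_i\ge d^{-\alpha}-3\delta d^\alpha>0$ for every $i$ when $d$ is large.

On this convex instance, an $\epsilon$-uniform Hessian sketch satisfies the hypothesis once $d^\alpha\ge1/(1-\epsilon)$. Thus $s_p(d,\epsilon)\ge d^{k-\gamma}$ for every integer $k$ with $2\le k\le k(p)$, every $\gamma>0$ and all large $d$. Together with Theorem~\ref{thm:upper}, this gives the last assertion.
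\end{proof}

\section{Proof of Lemma~\ref{lem:encoding}}\label{app:encoding}

We first construct a Boolean function of small degree that isolates $\zero$ in a Hamming ball of linear radius.

\begin{lemma}\label{lem:isolate}
For every $\eta>0$ there is $0<\beta<1$ such that, for all large $D$, some Boolean function $g$ on $\{0,1\}^D$ has degree at most $\eta D$, satisfies $g(\zero)=1$, and vanishes whenever $1\le|\bz|\le\beta D$.
\end{lemma}

\begin{proof}
The not-all-equal function $z_1+z_2+z_3-z_1z_2-z_1z_3-z_2z_3$ is Boolean. Following \cite{NS94}, compose it with itself on a ternary tree of depth $j$. The result is a Boolean function of $3^j$ bits and degree at most $2^j$, which is $0$ at $\zero$ and $1$ at every input with exactly one non-zero bit. Let $\lambda=\log_32<1$. By fixing unused inputs to zero, we get for each $I\subseteq[D]$ a Boolean function $H_I$ of the bits in $I$ with the same two properties and degree at most $2|I|^\lambda$. For $I=\emptyset$ we take $H_I=0$.

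Fix an integer $q$ with $2\cdot5^\lambda(2/q)^{1-\lambda}\le\eta$. For $D\ge q$ let $m=\lceil D/q\rceil\le2D/q$. Each $i\in[D]$ chooses five bins from $[m]$, independently and uniformly. Let $I_b$ be the set of indices that chose bin $b$, and put $g=\prod_{b=1}^m(1-H_{I_b})$. Then $g$ is Boolean and $g(\zero)=1$. By concavity,
\[
\deg g\le2\sum_{b=1}^m|I_b|^\lambda\le2m^{1-\lambda}(5D)^\lambda\le\eta D .
\]

Let $\bz$ have $s\ge1$ non-zero bits, where $5s\le m$, and consider the $5s$ choices made by these bits. If some bin is chosen exactly once, then $g(\bz)=0$. Otherwise at least $5s/2$ of the choices repeat an earlier one. This has probability at most $2^{5s}(5s/m)^{5s/2}$.

Choose $0<\beta\le1/(5q)$ so small that $32e(5q)^{5/2}\beta^{3/2}\le1/4$. Using $\binom Ds\le(eD/s)^s$, the probability that $g(\bz)\ne0$ for some $\bz$ with $1\le|\bz|\le\beta D$ is at most
\[
\sum_{1\le s\le\beta D}\Big(32e\,(5q)^{5/2}(s/D)^{3/2}\Big)^s\le\sum_{s\ge1}4^{-s}<1 .\qedhere
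\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
Take $\beta$ and $g$ from Lemma~\ref{lem:isolate}, and choose $M$ with $M^\beta\ge4$. At most $2^DM^{(1-\beta)D}$ words of $[M]^D$ agree with a given word in more than $\beta D$ positions. A greedy choice therefore gives $2^D$ words $y_1,\dots,y_{2^D}$, any two of which agree in at most $\beta D$ positions. Index the $MD$ bits by $[D]\times[M]$, and let $J_s=\{(i,y_s(i)):i\in[D]\}$. Then $|J_s|=D$, and $|J_s\cap J_{s'}|\le\beta D$ for $s\ne s'$.

Define
\[
g_s(\bz)=g(\bz_{J_s})\prod_{i\notin J_s}(1-z_i),\qquad
Z_s=\{\bz\ne\zero:\ g_s(\bz)=1\}.
\]
Then $g_s$ is the indicator of $Z_0\cup Z_s$ and has degree at most $\eta D+(MD-D)$, which is (i).

Let $\iota_s(\bz)$ be $1$ if $|\bz_{J_s}|>\beta D$, and $0$ otherwise. It depends on $D$ bits, so its degree is at most $D$, and it vanishes at $\zero$. A point of $Z_s$ is supported in $J_s$ and has more than $\beta D$ non-zero bits. At most $\beta D$ of these lie in $J_{s'}$ for any $s'\ne s$. Hence $\iota_s=1$ and $\iota_{s'}=0$ on $Z_s$. This proves (ii), and it also shows that the sets $Z_s$ are pairwise disjoint.
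\end{proof}

\end{document}
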